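\documentclass[a4paper,10pt]{article}

\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rema}{Remark}

\newcommand{\Var}{\mathrm{Var}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\1{\mathbf{1}}

\begin{document}

\title{\bf A short proof of a L\'evy-Ottaviani type inequality for
Bernoulli processes with monotone coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a_1,\dots,a_n$ be non-negative, non-decreasing, right-continuous
functions on $[0,1]$ and let $\va_1,\dots,\va_n$ be independent symmetric
signs. We give a short elementary proof that
$\P(\sup_{t}\sum_i a_i(t)\va_i\gs cu)\ls C\,\P(\sum_i a_i(1)\va_i\gs u)$
for all $u>0$, with $c=2$ and $C=7$. Bednorz and Martynek obtained $c=8$ and
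$C=53$ by concentration and chaining. We replace each $a_i$ by a single jump
at a random time, after which only the classical inequalities of
L\'evy-Ottaviani and Cantelli are needed. Szatzschneider's conjecture, that
$c=1$ and $C=2$ suffice under two further conditions, is not settled here.
\end{abstract}

\section{Introduction}

Let $\va_1,\dots,\va_n$ be independent Bernoulli variables, each equal to $1$
or $-1$ with probability $1/2$. Given $t^0\in\R_+^n$ and a non-empty set
$T\subset[0,t^0_1]\times\dots\times[0,t^0_n]$, write
$$
X=\sup_{t\in T}\sum_{i=1}^n t_i\va_i,\qquad
Y=\sum_{i=1}^n t_i^0\va_i,\qquad
\sigma^2=\Var(Y)=\sum_{i=1}^n (t_i^0)^2 .
$$
We wish to bound the tail of $X$ by the tail of $Y$. The principal case is
that of a monotone curve $T=\{(a_1(t),\dots,a_n(t)):t\in[0,1]\}$ ending at
$t^0$, where the functions $a_i:[0,1]\to\R_+$ are non-decreasing and
right-continuous. Then
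\begin{equation}\label{curve}
X=\sup_{t\in[0,1]}\sum_{i=1}^n a_i(t)\va_i,\qquad
Y=\sum_{i=1}^n a_i(1)\va_i .
\end{equation}
The problem goes back to W.~Szatzschneider \cite{Sza}, whose conjecture is
that $\P(X\gs1)\ls2\P(Y\gs1)$ provided that
\begin{enumerate}
\item $a_1\gs a_2\gs\dots\gs a_n$ on $[0,1]$,
\item $\sum_{i=1}^n a_i(1)\gs 1+2a_1(1)$.
\end{enumerate}
He verified it for $n=3$ and $n=4$. W.~Bednorz and R.~Martynek
\cite[Theorem 1]{BM} showed, without either condition, that for $n\gs5$ and
$u>0$
\begin{equation}\label{old}
\P(X\gs 8u)\ls 53\,\P(Y\gs u).
\end{equation}
Theirs is the only earlier proof we know of. It compares $X-\E X$ with $Y$ on
convex functions by induction and the contraction principle, passes to tails
through the inequalities of Kahane and Paley-Zygmund, and establishes
$\E X\ls4.45\,\sigma$ by chaining, with hypercontractivity and numerically
tuned nets.

Our starting point is a special case recorded in
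\cite[Proposition 1 and Remark 1]{BM}. If every $a_i$ has the form
$a_i(1)\1_{[\tau_i,1]}$, then the process in (\ref{curve}) is a random walk,
and the L\'evy-Ottaviani inequality (\ref{levy}) below applies to it directly.
We reduce the general case to this one by making the times $\tau_i$ random and
independent.

\begin{theo}\label{main}
Let $n\gs1$ and let $a_1,\dots,a_n:[0,1]\to\R_+$ be non-decreasing and
right-continuous. For every $u>0$,
$$
\P\Big(\sup_{t\in[0,1]}\sum_{i=1}^n a_i(t)\va_i\gs 2u\Big)
\ls 7\,\P\Big(\sum_{i=1}^n a_i(1)\va_i\gs u\Big).
$$
\end{theo}

\noindent This contains (\ref{old}), as well as the variants with constants
$(6,430)$ and $(14.6,16)$ in \cite[Remark 3]{BM}. The proof, given in
Section 2, uses neither a bound on $\E X$ nor the concentration of $X$.
Section 3 plays no part in it. There we add a short proof of
\cite[Theorem 3]{BM}, which treats a general set $T$ under an assumed bound on
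$\E X$.

We close the introduction with the two classical tools that we need. The
L\'evy-Ottaviani inequality states that for independent symmetric
$Z_1,\dots,Z_n$ and $u>0$
\begin{equation}\label{levy}
\P\Big(\max_{k\ls n}\sum_{i=1}^k Z_i\gs u\Big)
\ls 2\,\P\Big(\sum_{i=1}^n Z_i\gs u\Big).
\end{equation}
Indeed, once the partial sums first reach $u$, the sum of the remaining terms
is non-negative with probability at least $1/2$. Cantelli's (one-sided
Chebyshev) inequality states that for $x\in\R$ and $s>0$
\begin{equation}\label{cant}
\E Z\gs x+s,\quad \Var(Z)\ls v
\qquad\Longrightarrow\qquad
\P(Z\gs x)\gs\frac{1}{1+v/s^2}.
\end{equation}
Indeed, $m=\E Z-x\gs s$ satisfies
$m^2\ls(\E(Z-x)\1_{\{Z\gs x\}})^2\ls(m^2+v)\P(Z\gs x)$ by the Cauchy-Schwarz
inequality.

\section{Randomization}

We first compare the two tails at levels that differ by an additive shift.

\begin{theo}\label{shift}
Let the functions $a_i$ be as in Theorem \ref{main}, let $X,Y$ be given by
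(\ref{curve}) and let $\sigma^2=\sum_i a_i(1)^2$. For all $u,s>0$,
$$
\P(X\gs u+s)\ls\Big(2+\frac{\sigma^2}{2s^2}\Big)\P(Y\gs u).
$$
\end{theo}

\begin{proof}
Discard the functions that vanish identically (if all do, the claim is
trivial). Then $p_i(t)=a_i(t)/a_i(1)$ is a distribution function on $[0,1]$.
Take $\tau_1,\dots,\tau_n\in[0,1]$, independent of each other and of the
signs, with $\P(\tau_i\ls t)=p_i(t)$, and put
$$
W_t=\sum_{i=1}^n a_i(1)\1_{\{\tau_i\ls t\}}\va_i,\qquad
W=\max_{t\in[0,1]}W_t .
$$

First fix the times, and list the terms $a_i(1)\va_i$ of $Y$ in the order of
increasing $\tau_i$, breaking ties by index. Every $W_t$ is either zero or a
partial sum of this list. Applying (\ref{levy}) and averaging over the times,
we get
\begin{equation}\label{upper}
\P(W\gs u)\ls2\,\P(Y\gs u).
\end{equation}

Now fix the signs instead, and let the subscript $\tau$ refer to the
randomness of the times. For each $t$,
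$$
\E_\tau W_t=\sum_{i=1}^n a_i(t)\va_i,\qquad
\Var_\tau(W_t)=\sum_{i=1}^n a_i(1)^2p_i(t)(1-p_i(t))\ls\frac{\sigma^2}{4}.
$$
If the signs are such that $X\gs u+s$, then for any $r\in(0,s)$ there is a $t$
with $\E_\tau W_t\gs u+r$, and (\ref{cant}) gives
$\P_\tau(W\gs u)\gs\P_\tau(W_t\gs u)\gs(1+\sigma^2/(4r^2))^{-1}$.
Letting $r\uparrow s$ and averaging over the signs, we get
\begin{equation}\label{lower}
\P(X\gs u+s)\ls\Big(1+\frac{\sigma^2}{4s^2}\Big)\P(W\gs u).
\end{equation}
The theorem follows from (\ref{upper}) and (\ref{lower}).
\end{proof}

When $u$ is small compared with $\sigma$, the probability $\P(Y\gs u)$ is
itself large. To see this, note that
$Y^2=\sigma^2+2\sum_{i<j}t_i^0t_j^0\va_i\va_j$ has mean $\sigma^2$ and
variance $4\sum_{i<j}(t_i^0t_j^0)^2\ls2\sigma^4$. For $u>0$, symmetry gives
$\P(Y^2\gs u^2)=2\P(Y\gs u)$. Hence, for $\theta\in(0,1)$, inequality
(\ref{cant}) with $Z=Y^2$, $x=u^2$ and $s=(1-\theta)\sigma^2$ yields
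\begin{equation}\label{small}
1\ls\Big(2+\frac{4}{(1-\theta)^2}\Big)\P(Y\gs u)
\qquad\mbox{whenever } 0<u\ls\sqrt{\theta}\,\sigma .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
If $\sigma^2\ls10u^2$, apply Theorem \ref{shift} with $s=u$; the constant is
at most $2+5=7$. Otherwise (\ref{small}) holds with $\theta=1/10$. Since
$2+400/81<7$, it gives $\P(X\gs2u)\ls1\ls7\,\P(Y\gs u)$.
\end{proof}

The factor $2$ in the level can be replaced by any number greater than $1$, at
the price of a larger constant on the right.

\begin{coro}\label{near}
Under the assumptions of Theorem \ref{main}, for all $\alpha,u>0$,
$$
\P(X\gs(1+\alpha)u)\ls\max\{18,\,2+\alpha^{-2}\}\,\P(Y\gs u).
$$
\end{coro}

\begin{proof}
Use Theorem \ref{shift} with $s=\alpha u$ if $\sigma^2\ls2u^2$, and
(\ref{small}) with $\theta=1/2$ otherwise.
\end{proof}

\begin{rema}
Under these assumptions alone, no constant independent of $n$ works for
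$\alpha=0$. Let $n\gs2$, $a_i(t)=1-2^{-i}\1_{\{t<i/n\}}$ and $u=n-2+2^{-n}$.
Then $Y\gs u$ only when all signs are positive. If $\va_j$ is the only
negative sign, the value of the process at $t=(j-1)/n$ is
$$
n-2+2^{-j}-\sum_{i=j+1}^n2^{-i}=u .
$$
Thus $\P(X\gs u)\gs(n+1)2^{-n}=(n+1)\P(Y\gs u)$. These functions violate
condition 1, so they are not a counterexample to Szatzschneider's conjecture.
\end{rema}

\begin{rema}
The ingredients of the proof are familiar. Replacing a number in $[0,1]$ by a
$\{0,1\}$-valued variable with that mean is randomized rounding. The times
$\tau_i$ carry it out for all $t$ at once and preserve monotonicity. The
derivation of (\ref{lower}), in which one conditions, selects a good index and
applies Chebyshev's inequality, follows the pattern of the symmetrization
lemma for empirical processes (see \cite[Section II.3]{Pol}). Inequality
(\ref{small}) is a form of the Paley-Zygmund bound, and its use to dispose of
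small $u$ is taken from \cite{BM}.
\end{rema}

\section{Concentration}

We return to a general set $T$, with $X$, $Y$ and $\sigma$ as defined at the
start of the paper. The next statement is \cite[Theorem 3]{BM}, with
$2+4/(1-\theta)^2$ in place of the larger $18/(1-\theta)^2$. Here we keep the
plan of \cite{BM}, which passes through $\E(Y-u)_+$. A randomization replaces
the induction and the contraction principle, and a direct use of (\ref{levy})
replaces Kahane's inequality. The martingale below is that of the method of
bounded differences \cite{McD}. Choosing signs with prescribed conditional
means is a standard way to obtain a convex comparison (see e.g.\
\cite[Section 1]{BM2}).

\begin{theo}\label{general}
Let $T\subset[0,t^0_1]\times\dots\times[0,t^0_n]$ be non-empty and assume that
$\E X\ls C_1\sigma$ for some $C_1>0$. For all $u,\alpha>0$ and
$\theta\in(0,1)$,
$$
\P\Big(X\gs\Big(\frac{C_1}{\sqrt\theta}+1+\alpha\Big)u\Big)
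\ls\max\Big\{2+\frac{4}{(1-\theta)^2},\,\frac{2}{\alpha\sqrt\theta}\Big\}
\P(Y\gs u).
$$
\end{theo}

\begin{proof}
We may assume that all $t^0_i>0$ and, by (\ref{small}), that
$u>\sqrt\theta\,\sigma$. Flipping $\va_i$ changes $X$ by at most $2t_i^0$. The
increments of the martingale $\E(X\mid\va_1,\dots,\va_i)$ therefore give
$X-\E X=\sum_i d_i\va_i$, where $d_i$ is a function of $\va_1,\dots,\va_{i-1}$
and $|d_i|\ls t_i^0$.

Let the variables $U_i$ be uniform on $[-t_i^0,t_i^0]$, independent of each
other and of the signs. Put $\va_i'=\va_i$ if $U_i\ls d_i$, and
$\va_i'=-\va_i$ otherwise. Given $U_1,\dots,U_n$ and $\va_1,\dots,\va_{i-1}$,
the sign $\va_i'$ is symmetric, so $Y'=\sum_i t_i^0\va_i'$ has the law of $Y$.
Moreover $\E_U Y'=\sum_i d_i\va_i=X-\E X$, and Jensen's inequality gives
\begin{equation}\label{convex}
\E(X-\E X-u)_+\ls\E(Y-u)_+ .
\end{equation}

Let $A_k$ be the event that the partial sums of $Y$ first reach $[u,\infty)$
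at step $k$. On $A_k$ we have $Y-u\ls R_k:=t_k^0+\sum_{i>k}t_i^0\va_i$. The
variable $R_k$ is independent of $A_k$, and $\E R_k^2\ls\sigma^2$. Hence, by
(\ref{levy}),
\begin{equation}\label{over}
\E(Y-u)_+\ls\sum_{k=1}^n\P(A_k)\,\E|R_k|\ls2\sigma\,\P(Y\gs u).
\end{equation}
Since $\E X\ls C_1u/\sqrt\theta$, the probability to be estimated is at most
$\P(X-\E X-u\gs\alpha u)$. By Markov's inequality, (\ref{convex}) and
(\ref{over}), this does not exceed
$\frac{2\sigma}{\alpha u}\P(Y\gs u)\ls\frac{2}{\alpha\sqrt\theta}\P(Y\gs u)$.
\end{proof}

\end{document}
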